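# Optimal Kernel Margins for the Multi-Instance Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A bag of $m$ instances is labelled positive if some instance lies in an unknown halfspace, whose two sides are separated by a gap $\gamma$. We determine how well a kernel can separate positive from negative bags. For kernels that compare mean embeddings, the best margin is $m^{-\beta+o(1)}$ with $\beta=\pi/(4\arctan\sqrt\gamma)$, and one universal kernel attains this exponent for every $\gamma$. Our main result applies to all kernels on bags: once $m\ge\gamma^{-1/2-\epsilon}$, the worst-case margin is at most $m^{-\Omega(1/\sqrt\gamma)}$, even if every positive bag has exactly one positive instance. The mean embedding is thus optimal up to a constant factor in the exponent. For $m\le\gamma^{-1/2+\epsilon}$ it is not. The same construction determines the best kernel margin for intersections of halfspaces.

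## 1 Introduction

We study the problem of deciding whether a set of observations contains at least one with a given property (the multi-instance problem). It arises whenever labels are attached to groups. In drug design, a molecule is active if one of its conformations binds to a target (Dietterich et al., 1997). In image annotation, a picture receives a label if one of its regions shows the object (Andrews et al., 2003).

The set kernel of Gärtner et al. (2002) handles such data by averaging the feature vectors of the instances in a bag. Gretton et al. (2008, Section 7.2) identify this average with the mean embedding that underlies their maximum mean discrepancy (MMD). They also suspect that it is not the best representation for the task, since it describes the whole distribution of instances when only the presence of one matters. We ask how much the mean loses, and how much any other kernel could recover.

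We give three results. First, we find the exact exponent at which the margin of the best mean embedding decays with the bag size $m$. It is asymptotic to $\pi/(4\sqrt\gamma)$ for a small gap $\gamma$. Second, we prove that for large bags every kernel has an exponent of the same order. This includes nonlinear functions of the mean embedding and all other kernels between probability measures. By contrast, a learner that maximizes over instances needs a number of examples only polylogarithmic in $m$ (Sabato and Tishby, 2012). Third, for small bags the mean embedding is exponentially worse than the best kernel. The two regimes meet at $m=\gamma^{-1/2+o(1)}$.

Section 2 defines the quantity we bound and relates it to power series. Section 3 gives an elementary example and reviews earlier work. We treat mean embeddings in Section 4, arbitrary kernels in Section 5, and small bags in Section 6. The construction behind the main theorem is in Appendix A.

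## 2 The Separation of a Kernel on Bags

In this section we express the margin of a kernel as a smallest MMD. We then show that averaging over correlated Gaussian inputs turns any kernel classifier into a power series with bounded coefficients.

### 2.1 Definition of the Separation

Let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$. Fix $\gamma\in(0,1)$ and an integer $m\ge2$. Given $w\in\mathbb B^d$, an instance $x\in\mathbb B^d$ is *positive* if $\langle w,x\rangle\ge\gamma$, and *negative* if $\langle w,x\rangle\le0$. We label only those bags $X=(x_1,\dots,x_m)$ in which every instance is of one of these two kinds. Such a bag is positive if it contains a positive instance, and negative otherwise.

**Problem 1.** A kernel $K$ on bags, with $K(X,X)\le1$, is chosen without knowledge of $w$. How large a margin can it guarantee between positive and negative bags?

We call $K$ a *set kernel* if
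$$K(X,X')=\frac1{m^2}\sum_{i,j}k(x_i,x_j')$$
for an instance kernel $k$ with $k(x,x)\le1$. For a general $K$ with feature map $\Phi$, write $\mathrm{MMD}_K(P,Q)=\|\mathbf E_P\Phi-\mathbf E_Q\Phi\|$.

**Definition 1.** The *separation* $\Delta(K,w)$ is the infimum of $\mathrm{MMD}_K(P_+,P_-)$ over finitely supported distributions $P_+$ on positive bags and $P_-$ on negative bags. We set
$$\Delta_{\rm all}(m,\gamma)=\inf_d\,\sup_K\,\inf_{w\in\mathbb B^d}\Delta(K,w),$$
and define $\Delta_{\rm mean}(m,\gamma)$ by restricting $K$ to set kernels.

The separation is the distance between the convex hulls of the two classes, which is twice the maximum margin. By the projection theorem, $\Delta(K,w)\ge\Delta>0$ if and only if some $f$ in the unit ball of the reproducing kernel Hilbert space (RKHS) satisfies $f(X_+)-f(X_-)\ge\Delta$ for all positive $X_+$ and negative $X_-$.

A small separation also rules out soft margins. With equally likely classes $P_\pm$, every classifier $f+b$ has expected hinge loss at least $1-\frac12\|f\|\,\mathrm{MMD}_K(P_+,P_-)$.

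### 2.2 Kernels under Gaussian Correlation

Let $\mathcal A_N$ be the class of functions $F=\sum_{j\ge0}F_j$ on $\mathbb B^N$ such that $F_j$ is a homogeneous polynomial of degree $j$ and $\sum_j\max_{\mathbb B^N}|F_j|\le1$.

Let $\Gamma\in\mathbb R^{d\times N}$ and $\zeta\in\mathbb R^d$ have independent standard normal entries. For $t\in\mathbb B^N$ put
$$\omega_t=\Gamma t+\sqrt{1-\|t\|^2}\,\zeta .$$
This is a standard normal vector for every $t$.

**Lemma 2.** If $v$ and $\Phi$ are measurable maps into the unit ball of a Euclidean space, then $F(t)=\mathbf E\langle v(\omega_t),\Phi(\Gamma)\rangle$ belongs to $\mathcal A_N$.

**Proof.** Let $v_j$ and $\Phi_j$ be the Hermite components of degree $j$. Write $t=\rho e$ with $\|e\|=1$. Mehler's formula gives $\mathbf E[v_j(\omega_t)\mid\Gamma]=\rho^jv_j(\Gamma e)$, which has pure Hermite degree $j$ in $\Gamma$. Hence $F=\sum_jF_j$, where
$$F_j(t)=\rho^j\,\mathbf E\langle v_j(\Gamma e),\Phi_j(\Gamma)\rangle .$$
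Since $\Phi_j$ is orthogonal to polynomials of lower degree, we may replace $v_j$ by its homogeneous part $v_j^\circ$ of degree $j$. So $F_j(t)=\mathbf E\langle v_j^\circ(\Gamma t),\Phi_j(\Gamma)\rangle$ is a homogeneous polynomial. Finally, $|F_j|\le\|v_j\|_{L^2}\|\Phi_j\|_{L^2}$ on $\mathbb B^N$, and these bounds sum to at most one by Cauchy–Schwarz. ∎

## 3 Background Material

We first show that some polynomial loss in $m$ is unavoidable. We then review the known bounds and the sources of our techniques.

### 3.1 A First Negative Result

**Example 3.** Let $d=m$. For $S\subseteq\{1,\dots,m\}$, let the bag $X_S$ have $x_j=e_j$ for $j\in S$ and $x_j=0$ otherwise. Under $w=e_i$, it is positive exactly when $i\in S$.

Take $S$ uniform, and let $\chi_i(S)=\pm1$ be this label. The two class distributions have MMD equal to $2\|\mathbf E\,\chi_i(S)\Phi(X_S)\|$. The $\chi_i$ are orthonormal, so by Bessel's inequality this is at most $2/\sqrt m$ for some $i$. Thus $\Delta_{\rm all}(m,\gamma)\le2m^{-1/2}$.

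The exponent here does not depend on $\gamma$. The example leaves open whether some kernel achieves a separation such as $c(\gamma)/m$.

### 3.2 Previous Work

Gärtner et al. (2002) show that a set kernel separates bags once the instance kernel is raised to a high enough power. Exchanging the roles of $w$ and the bag turns Problem 1 into the problem of embedding intersections of $m$ halfspaces with a margin. For that problem, Klivans and Servedio (2008) construct separating polynomials of degree $O(\gamma^{-1/2}\log m)$ from Chebyshev polynomials. They also give a construction from rational functions, following Newman (1964) and Beigel et al. (1995). Goel and Klivans (2019) apply kernel methods to both problems. The achievability of an exponent of order $\gamma^{-1/2}$ is therefore essentially known, and Section 6 is an adaptation of the rational construction. Our contributions are the exact exponent in Theorem 4 and the bound for all kernels in Theorem 5.

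Lower bounds for intersections of halfspaces and related Boolean functions go back to Minsky and Papert (1969). Later results include Sherstov (2013), Bun and Thaler (2019), and Sherstov and Wu (2019). They transfer to margins through the pattern matrix method (Sherstov, 2011) and the equivalence of margin and discrepancy (Linial and Shraibman, 2009). In those constructions the gap shrinks as the problem grows. We know of no earlier bound for all kernels, valid at a fixed gap and for arbitrarily large $m$, with an exponent of order $\gamma^{-1/2}$.

Lemma 2 plays the role of the pattern matrix method. A related averaging argument is used for a single halfspace by Daniely et al. (2014). In the appendix we also use quadratically spaced interpolation nodes (Špalek, 2008), distributions with equal low-order marginals (Bogdanov et al., 2016), and the multiplication property of algebraic geometry codes, familiar from secret sharing (Chen and Cramer, 2006).

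## 4 Bounds for Kernels Based on the Mean Embedding

We now determine the separation of the best set kernel. Define
$$\beta=\frac{\pi}{4\arctan\sqrt\gamma},\qquad k_*(x,x')=\frac6{\pi^2}\sum_{j\ge0}\frac{\langle x,x'\rangle^j}{(j+1)^2}.$$
We have $\beta\ge1$ and $\pi/4\le\beta\sqrt\gamma\le1$. The RKHS of $k_*$ contains all polynomials, so $k_*$ is universal on $\mathbb B^d$.

**Theorem 4.** For all $\gamma\in(0,1)$ and $m\ge2$,
$$\frac{(6m)^{-\beta}}{3\beta\log(6m)}\le\Delta_{\rm mean}(m,\gamma)\le4(2m-1)^{-\beta}.$$
The set kernel of $k_*$ satisfies the lower bound in every dimension.

**Proof.** Both bounds use $\theta(z)=\frac4\pi\arctan\sqrt z$ on the open unit disc with $(-1,0]$ removed. Its real part is harmonic and lies in $(0,1)$. It has boundary values $0$ on the slit and $1$ on the circle, except at $-1$. Also $\theta(\gamma)=1/\beta$.

*Lower bound.* Choose $\lambda>0$ with $\cosh(\lambda/\beta)=3m$, so that $\lambda\le\beta\log(6m)$. Let
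$$p(z)=(1+z)\cosh(\lambda\theta(z))=\sum_jp_jz^j .$$
This is even in $\sqrt z$, and hence analytic on the whole disc. The derivative
$$(zp)'=(1+2z)\cosh(\lambda\theta)+\tfrac{2\lambda}\pi\sqrt z\,\sinh(\lambda\theta)$$
is bounded by $(3+\lambda)e^\lambda$. Parseval's identity gives $\sum_j(j+1)^2p_j^2\le(3+\lambda)^2e^{2\lambda}$. In particular, $p$ is continuous on the closed disc, and $x\mapsto p(\langle w,x\rangle)$ has norm at most
$$\tfrac\pi{\sqrt6}(3+\lambda)e^\lambda\le3\beta\log(6m)\,(6m)^\beta$$
in the RKHS of $k_*$.

On $[-1,0]$ we have $|p|\le1$, and on $[\gamma,1]$ we have $p\ge3m$. The mean of $p(\langle w,x_i\rangle)$ is therefore at most $1$ on negative bags and at least $2$ on positive bags. Dividing by the norm gives the bound.

*Upper bound.* Let $0<\Delta<\Delta_{\rm mean}$. In each dimension $d$, take a set kernel with separation at least $\Delta$ for all $w$. For each unit vector $w$, there is then $f_w$ in the unit ball of the instance RKHS whose bag means separate the classes by $\Delta$.

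Let $[c_w-a_w,c_w+a_w]$ be the smallest closed interval containing the values of $f_w$ on negative instances. Take a bag consisting of a positive instance $x$ and $m-1$ negative instances near the bottom of this interval. Compare it with a negative bag whose instances are all near the top. In the limit,
$$f_w(x)-c_w\ge(2m-1)a_w+m\Delta .$$

Apply Lemma 2 with $N=1$. Obtain $w$ and $x$ by normalizing $\omega_t$ and $\Gamma$, and rounding them to a finite $1/d$-net of the sphere. The function $F^{(d)}(t)=\mathbf E[f_w(x)-c_w]$ extends analytically to the disc, where it is bounded by $2$. The number $\mathbf Ea_w$ does not depend on $t$, and $\langle w,x\rangle\to t$ in probability as $d\to\infty$.

By Montel's theorem, along a subsequence $F^{(d)}\to F$ locally uniformly and $\mathbf Ea_w\to a$. Using continuity at the endpoints $0$ and $\gamma$, we get $|F|\le a$ on $(-1,0]$, and
$$F(\gamma)\ge(2m-1)(a+\Delta/2)\ge(2m-1)\,a^{1-1/\beta}(\Delta/2)^{1/\beta}.$$
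Here $a>0$, since otherwise $F$ would vanish identically although $F(\gamma)>0$.

The maximum principle on the slit disc gives $\log|F|\le(1-\operatorname{Re}\theta)\log a+\operatorname{Re}\theta\,\log2$. Hence $F(\gamma)\le a^{1-1/\beta}2^{1/\beta}$. Comparing the two bounds on $F(\gamma)$ yields $\Delta\le4(2m-1)^{-\beta}$. ∎

## 5 Bound for Arbitrary Kernels

The preceding argument depends on additivity over instances. A general kernel can discard duplicates, reweight instances, or use their joint geometry. Our main result shows that, for large bags, none of this changes the order of the exponent.

**Theorem 5.** For every $\epsilon\in(0,1/2]$ there is $c>0$ such that, for all $\gamma\in(0,1)$ and $m\ge\gamma^{-1/2-\epsilon}$,
$$\Delta_{\rm all}(m,\gamma)\le2m^{-c/\sqrt\gamma}.$$
This remains true if positive bags must contain exactly one positive instance.

The proof uses a single bag, together with two distributions of concepts that no function in $\mathcal A_N$ can tell apart.

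**Proposition 6.** For every $\epsilon\in(0,1/2]$ there are $c,\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ and $m\ge\gamma^{-1/2-\epsilon}$, then for some $N$ there exist $a_1,\dots,a_m\in\mathbb B^N$ and finitely supported probability measures $\rho_\pm$ on $\mathbb B^N$ such that:

1. On the support of $\rho_-$, all the numbers $\langle t,a_i\rangle$ are at most $-8\gamma$.
2. On the support of $\rho_+$, one of them is at least $8\gamma$ and the others are at most $-8\gamma$.
3. Every $F\in\mathcal A_N$ satisfies $\left|\int F\,d(\rho_+-\rho_-)\right|\le m^{-c/\sqrt\gamma}$.

The proposition is proved in Appendix A.

**Proof of Theorem 5.** For $\gamma>\gamma_0$, use Example 3, decreasing $c$ if necessary. Otherwise, put $\delta=m^{-c/\sqrt\gamma}$, and let $R$ be rounding to a finite $\gamma/4$-net of $\mathbb B^d$. Draw $t$ from $\rho_+$ or $\rho_-$, independently of $\Gamma$ and $\zeta$, and set
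$$w=R\Big(\frac{\omega_t}{2\sqrt d}\Big),\qquad x_i=R\Big(\frac{\Gamma a_i}{2\sqrt d}\Big).$$

By Bernstein's inequality, outside an event of probability at most $Cm\,e^{-\gamma^2d/C}$, all these vectors lie in $\mathbb B^d$ before rounding, and
$$\left|\langle w,x_i\rangle-\tfrac14\langle t,a_i\rangle\right|\le\gamma\quad\text{for all }i.$$
Here $C$ is an absolute constant. A dimension $d=O(\gamma^{-5/2}\log m)$ makes this probability at most $\delta/4$.

Call $(w,X)$ *correct* if $|\langle w,x_i\rangle|\ge\gamma$ for all $i$, and $X$ has exactly one positive instance (under $\rho_+$) or none (under $\rho_-$). In each case the pair is correct with probability at least $1-\delta/4$.

The law of $w$ is the same in both cases. Let $P_\pm^w$ be the conditional laws of $X$ given $w$, and let $\eta_\pm(w)$ be the conditional probabilities of an incorrect pair. Given a kernel $K$ with feature map $\Phi$, let $v(w)$ be a unit vector in the direction of $\mathbf E_{P_+^w}\Phi-\mathbf E_{P_-^w}\Phi$. Only finitely many vectors occur, so by Lemma 2 the function $F(t)=\mathbf E[\langle v(w),\Phi(X)\rangle\mid t]$ lies in $\mathcal A_N$. Therefore
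$$\mathbf E_w\,\mathrm{MMD}_K(P_+^w,P_-^w)=\int F\,d(\rho_+-\rho_-)\le\delta .$$

It follows that some $w$ satisfies
$$\mathrm{MMD}_K(P_+^w,P_-^w)+2\eta_+(w)+2\eta_-(w)\le2\delta<2 .$$
Conditioning $P_\pm^w$ on correctness moves its mean by at most $2\eta_\pm(w)$. The conditioned distributions prove the theorem. ∎

The argument is symmetric in the concept and the bag, so it also applies in the setting of Klivans and Servedio (2008).

**Corollary 7.** Let $\gamma\le\gamma_0$ and $m\ge\gamma^{-1/2-\epsilon}$. Consider intersections of $m$ homogeneous halfspaces, on points of $\mathbb B^d$ at distance at least $\gamma$ from all $m$ hyperplanes. The best margin that a kernel with $k(x,x)\le1$ can guarantee in all dimensions is $m^{-\Theta(1/\sqrt\gamma)}$, with constants depending only on $\epsilon$.

**Proof.** In the last proof, the law of $X$ is also the same under $\rho_+$ and $\rho_-$. Condition on $X$ instead of $w$, and regard $w$ as the point to be classified. This gives the upper bound. For the lower bound, use the function $w\mapsto m^{-1}\sum_ip(\langle w,x_i\rangle)$ from Theorem 4, where the $x_i$ are the unit normals. ∎

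## 6 A Better Kernel for Small Bags

We next show that the exponent $1/2$ in the condition on $m$ cannot be lowered.

**Proposition 8.** For an absolute constant $C$,
$$\Delta_{\rm all}(m,\gamma)\ge\exp\left(-Cm\log m\,\log^2(2/\gamma)\right).$$

**Proof.** Let $J=\lceil\log_2(2/\gamma)\rceil$ and $b=\lceil\log_9(4m)\rceil$. Define
$$P(\tau)=\prod_{j=0}^J(\tau+2^{-j})^{2b},\qquad Q(\tau)=P(\tau)+P(-\tau).$$
For $\tau\in[\gamma/2,2]$, some $j$ satisfies $2^{-j}\le\tau\le2^{1-j}$. Hence $P(-\tau)\le9^{-b}P(\tau)$.

Put $\tau_i=\langle w,x_i\rangle-\gamma/2$. Then $P(\tau_i)/Q(\tau_i)$ lies in $[0,1/(4m)]$ for a negative instance, and is at least $3/4$ for a positive one. The polynomial
$$\Big(\sum_i\frac{P(\tau_i)}{Q(\tau_i)}-\frac12\Big)\prod_iQ(\tau_i)$$
has degree at most $D=2b(J+1)m$. Its sign is the label of the bag, and its absolute value is at least $(\gamma/2)^D/4$.

Its coefficients $c_\alpha$ in the variables $\langle w,x_i\rangle$ satisfy $\|c\|_1\le(m+1)2^m3^D$. The feature map
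$$\Phi(X)=\bigoplus_\alpha\big(|c_\alpha|/\|c\|_1\big)^{1/2}\bigotimes_ix_i^{\otimes\alpha_i}$$
has norm at most one and represents the polynomial with weight norm at most $\|c\|_1$. This proves the bound. The polynomial is symmetric, so $\Phi$ may be averaged over orderings of the bag. ∎

If $m\le\gamma^{-1/2+\epsilon}$, Theorem 4 and Proposition 8 give $\log(1/\Delta_{\rm all})\le\gamma^{\epsilon-o(1)}\log(1/\Delta_{\rm mean})$ as $\gamma\to0$.

## 7 Conclusion

We have quantified the suspicion of Gretton et al. (2008) that the mean embedding is a poor way to detect a single instance. Its best margin decays as $m^{-\beta+o(1)}$. For bags smaller than about $\gamma^{-1/2}$, another kernel does exponentially better. For larger bags, every kernel has a worst-case margin of $m^{-\Omega(1/\sqrt\gamma)}$.

These results concern margins and the hinge loss of norm-bounded classifiers. They do not bound the running time of arbitrary learning algorithms. The constant $c$ in Theorem 5 is small and has not been optimized, and the exact exponent for arbitrary kernels remains open.

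## Appendix A. Proof of Proposition 6

The idea is as follows. To polynomials of degree $n$, a small positive value looks the same as a certain signed mixture of nonpositive values. In each of $r$ positions we place one true value and one such imitation. The label depends on which of the two is true, and can be read only by examining $\Omega(r)$ positions. This requires degree $\Omega(nr)$.

Two further properties are needed. The locations of the true values must form a code, so that at most one instance is positive. The locations of the imitations must remain random given the true ones, so that the negative weights average out. Codes with a multiplication property provide both.

### A.1 Preliminary Lemmas

**Lemma 9.** Let $n$ be a positive integer and $s\ge1$. Put $g=s^2/n^2$ and $H=e^{\pi s}$. There are a finitely supported probability measure $\nu$ on $[-1,0]$ and a function $h$ with $|h|\le H$ such that
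$$\int Ph\,d\nu=P(g)\ \text{ whenever }\deg P\le n,\qquad\int e^{nu^2/4}\,d\nu(u)\le1+\frac sn .$$

**Proof.** Interpolation at the nodes $u_j=-j^2/n^2$, $0\le j\le n$, gives $P(g)=\sum_j\ell_jP(u_j)$, where
$$\ell_j=\prod_{i\ne j}\frac{s^2+i^2}{i^2-j^2}.$$
We use the three bounds
$$\prod_{i\ne j}|i^2-j^2|\ge\frac{(n+j)!\,(n-j)!}2,\qquad\prod_{i=1}^n\Big(1+\frac{s^2}{i^2}\Big)\le\frac{\sinh\pi s}{\pi s},$$
$$\frac{(n!)^2}{(n+j)!\,(n-j)!}=\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\le e^{-j^2/(2n)}.$$
Together they give
$$\frac{|\ell_j|}H\le\frac{s}{\pi(s^2+j^2)}\,e^{-j^2/(2n)}.$$
These numbers sum to at most $(1/s+\pi/2)/\pi\le1$. Let $\nu$ give mass $|\ell_j|/H$ to $u_j$, and add the remaining mass at $u_0=0$. Set $h(u_j)=\ell_j/\nu(\{u_j\})$.

For the exponential moment, use $e^x-1\le xe^x$ and $j\le n$:
$$\int(e^{nu^2/4}-1)\,d\nu\le\frac s{\pi n^2}\sum_{j=1}^n\frac{j^2}{4n}e^{-j^2/(4n)}\le\frac sn .\qquad∎$$

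We need the following result of Garcia and Stichtenoth (1996). For every prime power $\ell$ and every $i\ge1$, there is a function field over $\mathbb F_{\ell^2}$ of genus at most $\ell^i$ with at least $(\ell-1)\ell^i$ rational places. Below, $*$ denotes the coordinatewise product.

**Lemma 10.** Let $q=2^{16}$, and let $G$ be a nonzero finite vector space over $\mathbb F_q$. Let $(r,\kappa)$ be $(1,1)$, or $(100\cdot256^i,256^i)$ for some $i\ge1$. There are subspaces $A,V\subseteq G^r$, a set $Z\subseteq\{0,1\}^r$, and distributions $\pi_\pm$ with disjoint supports in $Z$, such that:

1. $A$ and $Z$ have minimum Hamming distance at least $\kappa$.
2. Any $\kappa$ coordinates of a uniform $v\in V$ are independent and uniform on $G$.
3. $z*v\in A$ for all $z\in Z$ and $v\in V$.
4. $\pi_+$ and $\pi_-$ have the same marginal on any set of fewer than $\kappa$ coordinates.

**Proof.** For $r=1$, take $A=V=G$, $Z=\{0,1\}$, and the two point masses. In the other cases it suffices to treat $G=\mathbb F_q$, since direct sums of copies of $A$ and $V$ preserve all four properties.

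Take the function field with $\ell=256$, of genus at most $\kappa$, and distinct rational places $P_0,\dots,P_r$. For $e<r$, let $C(e)$ consist of the value vectors at $P_1,\dots,P_r$ of functions with a pole of order at most $e$ at $P_0$ and no other poles. This code has distance at least $r-e$. By Riemann–Roch, its dimension is at least $e+1-\kappa$. Also $C(e)*C(e')\subseteq C(e+e')$. Put
$$V=C(3\kappa),\qquad A=C(r-\kappa),\qquad Z=C(r-4\kappa)\cap\mathbb F_2^r .$$
Properties 1 and 3 follow directly. Removing $\kappa$ places from the divisor $3\kappa P_0$ leaves degree at least twice the genus. By Riemann–Roch, evaluation at those places is therefore surjective, which is property 2.

The set $Z$ is defined by at most $16\cdot5\kappa$ binary linear equations, so $|Z|\ge2^{20\kappa}$. Real multilinear polynomials of degree below $\kappa$ form a space of dimension at most $(100e)^\kappa<|Z|$. Some nonzero real function on $Z$ is thus orthogonal to all of them. Its normalized positive and negative parts are $\pi_+$ and $\pi_-$. ∎

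### A.2 Construction of Two Signed Measures

*Parameters.* Put $s=\epsilon(\log n)/1000$, and let $n$ be the largest integer for which $g=s^2/n^2\ge25600\gamma$. Then $n/\log n$ is of order $\gamma^{-1/2}$, and $H=n^{\pi\epsilon/1000}$. Implied constants may depend on $\epsilon$. By taking $\gamma_0$ small we may assume that $n$ is as large as needed.

Let $L=|G|$ be the power of $q$ in $[n^{1+\epsilon},qn^{1+\epsilon})$. Then $2L\le m$. Let $r$ be the largest value allowed in Lemma 10 with $(2L)^r\le m$. Consecutive allowed values have bounded ratio, so
$$\kappa\ge r/100,\qquad nr\ge c_1\gamma^{-1/2}\log m\tag{1}$$
for some $c_1>0$.

*Tracks.* We use variables $u_{b,a,l}$, with position $b\in\{1,\dots,r\}$, side $a\in\{0,1\}$, and location $l\in G$. The $L$ variables sharing $(b,a)$ form a *track*. On one track, define three measures:

- $R_l$ fixes coordinate $l$ at $g$ and draws the others independently from $\nu$.
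- $S_l$ is the signed measure with density $h(u_l)$ relative to $\nu^{\otimes L}$.
- $W$ has density $\chi=(\frac12-\bar h)_+$ relative to $\nu^{\otimes L}$, where $\bar h=L^{-1}\sum_lh(u_l)$.

By Lemma 9, $R_l$ and $S_l$ have the same moments up to degree $n$. In particular $\int h\,d\nu=1$. By Hoeffding's inequality, the mass $\eta$ of $W$ satisfies
$$\eta\le2H\,e^{-L/(8H^2)}\le e^{-n}.$$

*Products.* For $z\in Z$, $\alpha\in A$, $v\in V$ and $J\subseteq\{1,\dots,r\}$, let $M_{z,\alpha,v,J}$ be the following product measure over the tracks:

- Track $(b,z_b)$ carries $R_{\alpha_b+z_bv_b}$.
- Track $(b,1-z_b)$ carries $S_{\alpha_b+(1-z_b)v_b}$ if $b\notin J$, and $W$ if $b\in J$.

With $z\sim\pi_\pm$ and with $\alpha,v$ uniform, all independent, put
$$\tau_\pm=\mathbf E\sum_JM_{z,\alpha,v,J},\qquad\sigma_\pm=\mathbf E\sum_{|J|<\kappa/2}M_{z,\alpha,v,J}.$$
In total variation norm,
$$\|\tau_\pm-\sigma_\pm\|\le(2H)^re^{-n\kappa/2}.\tag{2}$$

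**Lemma 11.** The measures $\sigma_+$ and $\sigma_-$ have the same moments up to degree $D=n\kappa/2$. Their common total mass is at least one.

**Proof.** A monomial of degree at most $D$ has degree above $n$ in fewer than $\kappa/2$ positions. Fix $\alpha$, $v$ and $J$ with $|J|<\kappa/2$. At any other position $b\notin J$, the integral is the same as if each track $(b,a)$ carried $R_{\alpha_b+av_b}$. It therefore does not depend on $z_b$.

The whole integral thus depends on fewer than $\kappa$ coordinates of $z$, and property 4 applies. The total mass is $\sum_{|J|<\kappa/2}\eta^{|J|}\ge1$. ∎

### A.3 Bound on the Negative Parts

Fix $z$ and substitute $y=\alpha+z*v$. By property 3, the pair $(y,v)$ is uniform on $A\times V$. The true value at position $b$ is at location $y_b$. Since the characteristic is two, the imitation is at $y_b+v_b$.

Let $B_{z,y}$ be the probability measure that fixes the $r$ coordinates $u_{b,z_b,y_b}$ at $g$ and draws all others independently from $\nu$. Then
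$$\tau_\pm=\mathbf E_{z,y}[\Lambda_{z,y}B_{z,y}],\qquad\Lambda_{z,y}=\mathbf E_v\prod_b\big(h(u_{b,1-z_b,y_b+v_b})+\chi_b\big),$$
where $\chi_b$ is $\chi$ evaluated on track $(b,1-z_b)$. Since $|h|+\chi\le3H$, the same substitution shows
$$|\sigma_\pm|\le(3H)^r\,\mathbf E_{z,y}B_{z,y}.\tag{3}$$

**Lemma 12.** The negative part of $\tau_\pm$ has mass at most $H^re^{-2nr}$.

**Proof.** Fix $z,y$ and work under $B_{z,y}$. The variables $\xi_b(l)=h(u_{b,1-z_b,y_b+l})-1$ are independent, have mean zero, and are bounded by $2H$. Let $\bar\xi_b$ be their average over $l$, and let
$$c_b=\max(1+\bar\xi_b,\tfrac12)\in[\tfrac12,H].$$
The $b$th factor in $\Lambda_{z,y}$ is $c_b+\xi_b(v_b)-\bar\xi_b$. Thus $\Lambda_{z,y}=(1+Y)\prod_bc_b$, where
$$Y=\sum_{T\ne\emptyset}\Big(\prod_{b\in T}c_b^{-1}\Big)\,\mathbf E_v\prod_{b\in T}\big(\xi_b(v_b)-\bar\xi_b\big).$$

Terms with $|T|\le\kappa$ vanish by property 2. Expanding the others gives at most $3^r$ terms, each a factor of absolute value at most $2^r$ times an expression
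$$U=\mathbf E_{v'}\prod_{b\in T}\xi_b(v'_b).$$
Here $v'$ is obtained from $v$ by replacing some coordinates with independent uniform ones. Any $\kappa$ coordinates of $v'$ are still independent and uniform.

To bound $\mathbf EU^{2n}$, take $2n$ independent copies of $v'$ as the rows of an array, with columns indexed by $T$. The expectation over $\xi$ vanishes unless every entry is repeated within its column. When it does not vanish, its absolute value is at most $(2H)^{2nr}$.

Call an entry *old* if it equals an earlier entry of its column. If every entry is repeated, at least $n|T|$ entries are old. There are at most $2^{2nr}$ choices for the set of old entries. Fix one, with $o_i$ entries in row $i$. Given the earlier rows, these $o_i$ entries are all old with probability at most
$$(2n/L)^{\min(o_i,\kappa)}\le(2n/L)^{o_i\kappa/|T|}.$$
Multiplying over rows gives at most $(2n/L)^{n\kappa}$. Hence $\|U\|_{L^{2n}}\le(4H)^r(2n/L)^{\kappa/2}$.

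By Minkowski's inequality and (1),
$$\|Y\|_{L^{2n}}\le\Big(24H\,(2n^{-\epsilon})^{1/200}\Big)^r\le e^{-r}.$$
The last step holds for large $n$ because $\pi/1000<1/200$. Finally, the negative part of $\Lambda_{z,y}$ is at most $H^r|Y|^{2n}$. Taking expectations and averaging over $z,y$ completes the proof. ∎

### A.4 The Bag and the Two Distributions

*The bag.* Let $N=1+2rL$, and map $u$ to
$$t=\Big(\frac12,\ \frac u{8\sqrt r}\Big)\in\mathbb R^N .$$
For each $z'$ in the support of $\pi_+$ and each $y'\in A$, put into the bag the vector
$$a_{z',y'}=\frac12\Big(-\frac{(r-\kappa/2)g}{4r},\ \frac1{\sqrt r}\sum_be_{b,z'_b,y'_b}\Big)\in\mathbb B^N .$$
There are at most $(2L)^r\le m$ such vectors. Fill the rest of the bag with copies of $(-1,0)$, whose inner product with $t$ is $-1/2$. We have
$$\langle t,a_{z',y'}\rangle=\frac1{16r}\Big(\sum_bu_{b,z'_b,y'_b}-(r-\kappa/2)g\Big).$$

Suppose $u$ is in the support of $B_{z,y}$. If $(z',y')=(z,y)$, this inner product equals $\kappa g/(32r)\ge8\gamma$. Otherwise the two words differ in at least $\kappa$ positions, by property 1. At those positions the selected coordinates of $u$ are nonpositive, so the inner product is at most $-8\gamma$.

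By (3), and because $\pi_\pm$ have disjoint supports, statements 1 and 2 of the proposition hold on the supports of $\sigma_-$ and $\sigma_+$ respectively.

*Truncation.* Let $F\in\mathcal A_N$, and let $P$ be the sum of its terms of degree at most $D$. The set $\{\|t\|\le3/4\}$ equals $\{\|u\|^2\le20r\}$. On this set, $|P|\le1$ and $|F-P|\le(3/4)^D$. Since $D\le nr/2$, we have everywhere
$$|P(t)|\le\max(1,\|t\|)^D\le e^{n\|u\|^2/256}.$$

For large $n$ we have $Ls/n\le n$ and $g\le1$. Lemma 9 then gives $\int e^{n\|u\|^2/4}\,dB_{z,y}\le e^{3nr}$. When $\|u\|^2>20r$, we have $|P|\le e^{n\|u\|^2/4-4nr}$. So by (3),
$$\int_{\|t\|>3/4}|P|\,d|\sigma_\pm|\le(3H)^re^{-nr}.\tag{4}$$

*The distributions.* Let $\tilde\rho_\pm$ be the positive part of $\sigma_\pm$ restricted to $\{\|t\|\le3/4\}$. By (2), (4) and Lemma 12,
$$\Big|\int P\,d\sigma_\pm-\int P\,d\tilde\rho_\pm\Big|\le\delta_0,\qquad\delta_0=(2H)^re^{-n\kappa/2}+H^re^{-2nr}+(3H)^re^{-nr}.$$
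The same bound holds for $P=1$. The masses of $\tilde\rho_\pm$ are therefore within $\delta_0$ of the common mass $M\ge1$ of $\sigma_\pm$.

Let $\rho_\pm$ be the normalization of $\tilde\rho_\pm$, viewed as a distribution of $t$. Then $\int P\,d\rho_\pm$ is within $2\delta_0$ of $M^{-1}\int P\,d\sigma_\pm$. By Lemma 11, the latter number is the same for both signs. Consequently
$$\Big|\int F\,d(\rho_+-\rho_-)\Big|\le4\delta_0+2(3/4)^D\le e^{-c_2nr}$$
for some $c_2>0$, where we used $\kappa\ge r/100$ and $\log H=o(n)$. By (1), this is statement 3. ∎
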